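\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\bf One inequality per route yields a short proof of the feasibility theorem for CAV travel time offers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fleet of autonomous vehicles (CAVs) on finitely many parallel routes with fixed flows and travel times, whose operator promises each driver an individual mean travel time. Jamr\'oz, Kucharski and Watling showed that the promises can be kept exactly when their greedy algorithm succeeds, and exactly when the initial sections of two measures satisfy a family of inequalities. We give a short, self-contained proof of this theorem, for atomic and infinitesimal drivers alike. It follows one inequality per route through the algorithm. At every step each inequality either has zero on its smaller side or loses the same amount on both sides. No approximation, compactness or separation argument is needed. The same proof applies when the promises are only upper bounds. For deterministic routing and positive discount factors, this gives an explicit necessary and sufficient condition for full market share.
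\end{abstract}

\section{Introduction}

A fleet operator can rotate its customers among fast and slow routes while keeping the daily flows constant. Different customers may thus be offered different long-run mean travel times. With three or more routes, however, offers that are correct on average may be impossible to deliver. The main theorem of Jamr\'oz, Kucharski and Watling \cite[Theorem 4.3]{JKW} settles this question for parallel routes with fixed flows and travel times. It states that feasibility of the offers, success of a greedy algorithm, and a comparison of initial sections of measures are equivalent.

Here we prove that theorem by a simpler argument. For each route we compare the total amount by which the offers fall short of its travel time with the corresponding amount for the actual trips. The algorithm serves drivers whose offers lie between two consecutive routes, and no remaining offer is lower. Hence the comparison is trivial at the lower route and all faster ones, and it is unaffected at the upper route and all slower ones. Since no route lies in between, the comparisons survive each step, and they rule out failure.

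Section \ref{sec:model} fixes the setting. Section \ref{sec:greedy} contains the algorithm, the theorem and its proof, which relies on none of the cited results. Section \ref{sec:share} applies it to market share, and Section \ref{sec:disc} lists what has been simplified.

\subsection{Background}

The algorithm and the three-way equivalence are due to \cite{JKW}. The proof given there examines the whole history of a failed run and identifies the flow consumed by that run with an initial section. This identification is correct, but it needs more than the conservation laws quoted in its support, see Example \ref{ex:wrong}.

The part of the theorem that does not mention the algorithm is a special case of the classical relation between convex order and martingale couplings \cite{HLP,Blackwell,Strassen}. The closest elementary proof known to us is that of Beiglb\"ock and Juillet \cite[Section 2.3]{BJ}. They remove one atom at a time, check that the convex order persists by modifying an arbitrary convex test function, and reach general measures by approximation and compactness. We borrow from their Lemma 2.8 the observation that a test function which is affine across the removed mass registers no change. Finite algorithms of this type, for the case where both measures are finitely supported, appear in \cite{BS} and \cite[Section 2.3]{BeJ}. An explicit general coupling is built from quantile functions in \cite{JM}. The results of \cite{BJ,JM} allow arbitrary target measures with finite mean, whereas we exploit the finite number of routes. None of these works analyses the algorithm of \cite{JKW}, which may pair routes that are not adjacent.

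The shortfall inequalities are also known. Their duality with initial sections is standard \cite{OR}, and Dentcheva and Ruszczy\'nski \cite{DR} observed that, against a finitely supported benchmark, they need only be tested at its atoms. Our contribution is to use this finite list as the invariant of the algorithm.

\section{Model formulation and research questions}
\label{sec:model}

There are $R$ routes with travel times $0<t_1<\dots<t_R$ and fleet flows $q_1,\dots,q_R\ge0$, of total $q>0$. The algorithm of \cite{JKW} also assumes distinct times. This is no restriction, since routes with equal times can be merged and their users shared in proportion to the flows. The drivers form a measure space $(I,di)$ of mass $q$, for instance a finite set or an interval. Offers are described by a bounded measurable function $T:I\to\RR$. We put
\[
\tau(B)=\int_I \mathbf 1_B(T_i)\,di,\qquad Q=\sum_r q_r\delta_{t_r},
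\]
so that both measures have mass $q$.

\begin{definition}[Plans and offers]
An \emph{assignment plan} is a measurable $\mu:I\times\{1,\dots,R\}\to[0,1]$ with
\[
\int_I\mu(i,r)\,di=q_r\ \text{ for every } r,\qquad \sum_r\mu(i,r)=1\ \text{ for a.e. } i.
\]
It gives driver $i$ the mean travel time $S_i=\sum_r t_r\mu(i,r)$. The plan \emph{honours} $T$ if $S\le T$ a.e. The function $T$ is an \emph{offer profile} if it takes values in $[t_1,t_R]$ and $\int_I T_i\,di=\sum_r q_rt_r$. An offer profile is \emph{feasible} if $S=T$ a.e.\ for some plan.
\end{definition}

Every plan has $\int_I S_i\,di=\sum_r q_rt_r$. Therefore
\begin{equation}\label{eq:honour}
\text{an offer profile is feasible if and only if some plan honours it.}
\end{equation}

\begin{definition}[Initial section, shortfall]
Let $\lambda$ be a finite measure on $\RR$ with bounded support and let $0\le m\le\lambda(\RR)$. The \emph{initial section} $\lambda^m$ is the leftmost part of $\lambda$ of mass $m$. That is,
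\[
\lambda^m=\lambda|_{(-\infty,c)}+\bigl(m-\lambda((-\infty,c))\bigr)\delta_c ,
\]
where $c$ is any \emph{cut point} of $\lambda^m$, meaning $\lambda((-\infty,c))\le m\le\lambda((-\infty,c])$. We write $\E(\lambda^m)=\int x\,d\lambda^m(x)$. (Dividing by $m>0$ would not affect the comparisons below.) The \emph{shortfall} of $\lambda$ at $c\in\RR$ is
\[
P_\lambda(c)=\int (c-x)^+\,d\lambda(x).
\]
\end{definition}

Two questions are treated below.
\begin{itemize}[leftmargin=1.3cm]
\item[\bf(Q1)] Which offers can be honoured, and why does the greedy algorithm recognise them?
\item[\bf(Q2)] When can a given routing keep all drivers in the fleet?
\end{itemize}

\section{Greedy algorithm and feasibility of offer profiles}
\label{sec:greedy}

The algorithm keeps a list of routes, renumbered so that their times are $\hat t_1<\dots<\hat t_N$. It also keeps their unused flows $\hat q_1,\dots,\hat q_N$ and the distribution $\hat\tau$ of the offers not yet served. We write $\hat Q=\sum_r\hat q_r\delta_{\hat t_r}$.

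\medskip
\noindent{\bf Algorithm FEASIBLE} \cite[Algorithm 1]{JKW}. Start with all routes, their full flows, and $\hat\tau=\tau$.
\begin{enumerate}
\item If $\hat\tau((-\infty,\hat t_1))>0$, return FALSE.
\item If $N=1$ or $\hat\tau([\hat t_1,\hat t_N])=0$, return TRUE.
\item Take the least $n$ with $\hat\tau([\hat t_n,\hat t_{n+1}])>0$. If $\hat q_1=0$, delete route $1$ and go to line 1. Otherwise, if $\hat q_{n+1}=0$, delete route $n+1$ and go to line 1.
\item For $x\in[\hat t_n,\hat t_{n+1}]$ define $\alpha_1(x),\alpha_{n+1}(x)\in[0,1]$ by
\begin{equation}\label{eq:alpha}
\alpha_1(x)+\alpha_{n+1}(x)=1,\qquad \alpha_1(x)\,\hat t_1+\alpha_{n+1}(x)\,\hat t_{n+1}=x .
\end{equation}
Let $\sigma$ grow through the initial sections of $\hat\tau|_{[\hat t_n,\hat t_{n+1}]}$ until it is this whole measure or $\int\alpha_r\,d\sigma$ reaches $\hat q_r$ for one of $r=1,n+1$. Subtract the \emph{batch} $\sigma$ from $\hat\tau$, subtract $\int\alpha_r\,d\sigma$ from $\hat q_r$ for $r=1,n+1$, and go to line 1.
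\end{enumerate}
The two integrals in line 4 start at $0$ and grow continuously with the mass of $\sigma$. So the batch is well defined and the flows stay nonnegative.

\begin{remark}
We have written the recursion of \cite{JKW} as a loop. The mass of $\sigma$ is the number called $M_{min}$ there. The second output $\nu$ of \cite{JKW} records the proportions $\alpha$ used for the batches and does not influence the verdict. For $N=1$ the printed formulas involve an infinite travel time and an empty supremum. We read them as sending everyone left along the only route, which gives TRUE.
\end{remark}

\begin{theorem}[Feasibility]\label{th:main}
Let $T$ be an offer profile. Then FEASIBLE stops, and the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $T$ is feasible;
\item FEASIBLE returns TRUE;
\item $\E(Q^m)\le\E(\tau^m)$ for every $m\in[0,q]$;
\item $P_\tau(t_k)\le P_Q(t_k)$ for $k=1,\dots,R$.
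\end{enumerate}
The same holds for every bounded measurable $T$ if i) is replaced by ``some plan honours $T$''.
\end{theorem}

The equivalence of i), ii) and iii) for offer profiles is \cite[Theorem 4.3]{JKW}.

\begin{proof}
By \eqref{eq:honour} it suffices to prove the last assertion. Each return to line 1 follows one of three events: a route is deleted, its unused flow drops to zero, or the last offers not exceeding its time are served. Each event happens at most once per route, so the algorithm stops.

\medskip\noindent
$i)\to iv)$. If $\mu$ honours $T$, then for every $c$ and a.e.\ $i$
\[
(c-T_i)^+\le\Bigl(\sum_r\mu(i,r)(c-t_r)\Bigr)^+\le\sum_r\mu(i,r)(c-t_r)^+ .
\]
Integration over $I$ gives $P_\tau(c)\le P_Q(c)$.

\medskip\noindent
$iv)\to ii)$. We show that throughout the run
\begin{equation}\label{eq:inv}
P_{\hat\tau}(c)\le P_{\hat Q}(c)\qquad\text{for every } c\in\{\hat t_1,\dots,\hat t_N\}.
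\end{equation}
Initially this is iv), and a deletion changes neither measure. In line 4 there are two cases.
\begin{itemize}
\item If $c\le\hat t_n$, the left side is zero before and after the step. Indeed, by line 1 and the choice of $n$, no remaining offer lies below $\hat t_n$.
\item If $c\ge\hat t_{n+1}$, both sides drop by the same amount, because \eqref{eq:alpha} gives
\[
\int(c-x)\,d\sigma=(c-\hat t_1)\int\alpha_1\,d\sigma+(c-\hat t_{n+1})\int\alpha_{n+1}\,d\sigma .
\]
\end{itemize}
For $c=\hat t_1$, inequality \eqref{eq:inv} reads $P_{\hat\tau}(\hat t_1)\le0$. So line 1 never returns FALSE.

\medskip\noindent
$ii)\to i)$. When TRUE is returned, all remaining offers are at least $\hat t_N$. Their mass equals the total unused flow, since each batch reduces both equally. If this mass is positive, serve them as a last batch, in proportions $\hat q_r/\sum_s\hat q_s$. Now the batches $\sigma_j$ add up to $\tau$ and use exactly the flows $q_r$. Each batch comes with a probability vector $\alpha^j(x)$ on the original routes, whose mean time is at most $x$ for $\sigma_j$-a.e.\ $x$. Put
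\[
\mu(i,r)=\sum_j w_j(T_i)\,\alpha^j_r(T_i),\qquad w_j=\frac{d\sigma_j}{d\tau}.
\]
As $\sum_jw_j=1$ holds $\tau$-a.e., for a.e.\ $i$ the vector $\mu(i,\cdot)$ is an average of probability vectors with mean time at most $T_i$. Also $\int_I\mu(i,r)\,di=\sum_j\int\alpha^j_r\,d\sigma_j=q_r$. Thus $\mu$ is a plan honouring $T$.

\medskip\noindent
$iii)\leftrightarrow iv)$. For $\lambda\in\{\tau,Q\}$, every $m$ and every $c$,
\[
cm-\E(\lambda^m)=\int(c-x)\,d\lambda^m\le P_\lambda(c),
\]
with equality when $c$ is a cut point of $\lambda^m$. Assume iii) and fix $c$. With $m=\tau((-\infty,c))$ we get
\[
P_\tau(c)=cm-\E(\tau^m)\le cm-\E(Q^m)\le P_Q(c).
\]
Conversely, assume iv) and fix $m$. Some route time $c=t_k$ is a cut point of $Q^m$, and then
\[
cm-\E(\tau^m)\le P_\tau(c)\le P_Q(c)=cm-\E(Q^m).\qedhere
\]
\end{proof}

\begin{example}[Two and three routes]
For an offer profile, condition iv) holds automatically at $k=1$ and $k=R$, so only $R-2$ inequalities need checking. With two routes every offer profile is therefore feasible, and with three a single inequality decides. The infeasible example of \cite[Proposition 3.4]{JKW} has times $(10,20,30)$, flows $(\frac14,\frac12,\frac14)$ and $\tau=\frac12\delta_{10}+\frac12\delta_{30}$. Here $P_\tau(20)=5>\frac52=P_Q(20)$.
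\end{example}

\begin{example}[The choice of routes]\label{ex:wrong}
The preservation of \eqref{eq:inv} does not require the lower route to be the fastest: any of the routes $1,\dots,n$ would do. Nor does it require $\sigma$ to be an initial section. The upper route, however, matters. Take times $(1,2,3)$, flows $(1,1,1)$ and $\tau=2\delta_{3/2}+\delta_3$. This is feasible: split the lower offers evenly between routes $1$ and $2$, and send the rest along route $3$. Pairing route $1$ with route $3$ instead also conserves mass and total travel time. But it fills route $1$ after serving mass $\frac43$, and strands mass $\frac23$ of drivers who were offered $\frac32$.
\end{example}

\section{Discount factors and full market share}
\label{sec:share}

In \cite[Section 5]{JKW}, driver $i$ has a discount factor $\gamma_i>0$. Under a fixed deterministic routing, this driver has no incentive to leave the fleet when the offered time $S_i$ satisfies $\gamma_iS_i\le t_1$. Proposition 5.7 there tests for full market share with a modified algorithm, whose correctness is left to the reader. Theorem \ref{th:main} already covers offers that are upper bounds, and it answers (Q2) explicitly.

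\begin{corollary}[Full market share, deterministic routing]
Let $\gamma:I\to(0,\infty)$ be measurable. A feasible offer profile $S$ with $\gamma_iS_i\le t_1$ for a.e.\ $i$ exists if and only if
\[
\int_I\Bigl(t_k-\frac{t_1}{\gamma_i}\Bigr)^+di\le\sum_{r<k}q_r(t_k-t_r)\qquad\text{for } k=1,\dots,R.
\]
\end{corollary}

\begin{proof}
Up to null sets, feasible offer profiles are the mean times of plans, and these never exceed $t_R$. So we are asking for a plan that honours $T_i=\min(t_1/\gamma_i,\,t_R)$. The displayed inequalities are condition iv) for this $T$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The proof of Theorem \ref{th:main} is shorter on three counts.
\begin{itemize}
\item Correctness of the algorithm is checked on a single step. Unlike in \cite{JKW}, nothing has to be established about the order in which a whole run consumes the routes.
\item Only the $R$ functions $x\mapsto(t_k-x)^+$ are tested, and each either vanishes on the remaining offers or is affine across the step. The modification of convex test functions used in \cite{BJ} is not needed.
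\item Batches are arbitrary measures rather than single atoms. The construction is therefore finite even for a continuum of distinct offers, and the approximation and compactness steps of \cite{BJ} disappear.
\end{itemize}
The argument depends on having finitely many routes with fixed travel times. It does not address the choice of the flows, or the optimisation over mixed routings proposed in \cite{JKW}.

\end{document}
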